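# Sound and Tight Certificates for Robust Reinforcement Learning through Nested One-Step Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a model-based checker that determines the worst-case expected reward of a reinforcement learning (RL) policy under observation attacks, with an error bound *in both directions*. The soundness theorem for CAROL (Yang, Anderson and Chaudhuri) is one-sided, and its error term is exponential in the horizon $T$. We show that CAROL's certificate can be $O(\log T)$ when the true value is about $0.9T$. For bounded rewards, our error is an arbitrarily small tolerance plus a model term that is optimal up to a constant. The cost is governed by $\rho^2T$, where $\rho$ is the one-step effect of an attack in units of the noise. At fixed small tolerance, a number of queries polynomial in the horizon and the dimension suffices if $\rho^2T$ is bounded, and otherwise no black-box checker achieves this. Given an untrusted critic, the query cost becomes independent of the dimension, and its optimal exponent is asymptotically $\rho^2T/2$.

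## 1 Introduction

Neural policies can be derailed by small changes to their observations, and the damage compounds over an episode [2]. A policy meant for a safety-critical task should therefore come with a proven lower bound on its reward under attack. Such a bound is informative only if it is close to the truth. Otherwise, a failed certification does not distinguish a fragile policy from a weak verifier.

Existing episode-level certificates offer little assurance on this point. Smoothing methods [3, 5, 6] use only the distribution of the unattacked return. Reward martingales [7] are validated on a grid over the state space. CAROL [1] handles continuous states and actions by propagating sets of states through a learned model. Its main theorem relates the worst-case reward $R$ to the average $\hat R^\#$ of $N$ abstract rollouts. With probability at least $1-\delta$,

$$R\ \ge\ \hat R^\#-\sqrt{\frac{\mathrm{Var}[R^\#]}{N\delta}}-\bigl(1-(1-\delta_E)^T\bigr)C. \tag{1}$$

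Here $\delta_E$ is the probability that the model errs by more than $\varepsilon_E$ in one step. The constant $C$ grows like $(L_EL_\pi)^T$ when the product of the Lipschitz constants of the model and the policy exceeds one. Nothing bounds how far $\hat R^\#$ falls below $R$.

In this paper we introduce a checker, **NCAR** (**N**ested **C**ertified **A**ccumulative **R**eward), that abstracts only one step at a time and links the steps by nested sampling. Consider the setting of (1), with rewards in $[0,1]$ and model noise of standard deviation at least $\sigma>0$. For any tolerance $\eta$, the output $\hat R$ satisfies

$$|R-\hat R|\ \le\ T\Bigl(2\eta+1-(1-\delta_E)^T+\frac{\varepsilon_E\sqrt T}{2\sigma}\Bigr) \tag{2}$$

with probability at least $1-\delta$. The main point is that the samples need not be nested $T$ levels deep. Depth $O(\rho^2T+\log(1/\eta))$ is enough, however unstable the dynamics are.

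Our contributions are the following.

- We replace (1) by a two-sided guarantee. It needs neither a Gaussian true environment, nor a Lipschitz reward, nor a uniform bound on the model error (Theorem 1).
- We prove that the exponent in its query cost is optimal up to a constant at high accuracy, and up to a logarithmic factor in general. The lower bound covers checkers with exact abstract transformers (Theorem 3).
- We determine the exponential rate of the cost of *checking* a tight certificate that is supplied as a critic (Theorem 4).

## 2 Background

**Markov Decision Processes (MDPs).** States lie in $\mathbb R^k$ and actions in $\mathbb R^m$. An episode starts at $s_0\sim\mathcal S_0$, follows an unknown kernel $P(\cdot\mid s,a)$, and earns $\sum_{t<T}r(s_t,a_t)$. We are given a policy $\pi$ and a learned kernel $E$. For a measure $K$ we write $Kf=\int f\,dK$. Vector norms are Euclidean, and $\Phi$ is the standard normal distribution function.

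**State-Adversarial MDPs.** An adversary [2] is a sequence of maps $\nu_t$ with $\nu_t(s)\in B(s)$, where $B(s)\ni s$ is the perturbation set. The agent draws $a_t\sim\pi(\cdot\mid\nu_t(s_t))$, and the environment moves from the true state. Let $R$ be the infimum of the expected return over adversaries, and let $R_E$ be the same quantity with $E$ in place of $P$.

Our adversaries may depend on time. They include the stationary adversaries of [1], and the two classes agree when the state contains a clock. All problem data are Borel, and near-optimal choices are taken universally measurable in the usual way [21].

**Abstract Interpretation.** An abstract interpreter [10] encloses the image of a set under a function. CAROL's checker, WCAR, fixes a sample of the noise, encloses all states reachable under attack for $T$ steps, and adds up lower bounds on the rewards.

**Attack-to-Noise Ratio.** Theorem 1 does not require Gaussian noise, but two Gaussian settings are its main applications.

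- **(G1) Gaussian policy, arbitrary model.** Here $\pi(\cdot\mid o)=\mathcal N(\mu_\pi(o),\Sigma_\pi)$, and $\|\Sigma_\pi^{-1/2}(\mu_\pi(o)-\mu_\pi(s))\|\le\rho$ for $o\in B(s)$. Put $d=m$.
- **(G2) The setting of [1], with nonsingular model noise.** The action is $\mu_\pi(o)+e$, where $\mu_\pi$ is $L_\pi$-Lipschitz and $e$ is independent noise, possibly zero. The model is $\mathcal N(\mu_E(s,a),\Sigma_E)$, where $\Sigma_E\succeq\sigma^2I$ and $\mu_E$ is $L_E$-Lipschitz in $a$. Perturbations have norm at most $\epsilon$. Put $\rho=L_EL_\pi\epsilon/\sigma$ and $d=k$.

## 3 Problem Formulation

A certificate is a number $c$. It is *sound* if $c\le R$, and *tight to within $\Delta$* if $c\ge R-\Delta$. We want both properties with high probability. Such a certificate is, on every instance, at most $\Delta$ below any other sound certificate.

**Assumption 1.** Rewards lie in $[0,1]$.

**Assumption 2.** There is a set $\mathrm{Bad}$ of state-action pairs outside which
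$$\mathrm{KL}\bigl(P(\cdot\mid s,a)\,\|\,E(\cdot\mid s,a)\bigr)\le\varepsilon_{\rm KL}^2/2 .$$
Under every adversary, a true episode meets $\mathrm{Bad}$ with probability at most $p$.

We summarize the model error by
$$\varepsilon_{\rm mod}=p+\varepsilon_{\rm KL}\sqrt T/2 .$$

Assumption 2 covers the PAC hypothesis in the form used by the proof of (1): given that the earlier steps were accurate, each step has error at most $\varepsilon_E$ with probability at least $1-\delta_E$. That proof also bounds the error uniformly over all noise values, which forces the two Gaussian kernels to have the same covariance. We may therefore take

$$p=1-(1-\delta_E)^T,\qquad \varepsilon_{\rm KL}=\varepsilon_E/\sigma. \tag{3}$$

Assumption 1 takes the place of the Lipschitz reward in [1]. It easily reduces $C$ to $T$, as the discrete-state argument in [1] shows. It does not make WCAR tight (Section 6).

We measure cost by counting model samples and calls to the abstraction. For lower bounds we use a more generous *black-box* model. The checker knows $\pi$, $B$ and $P=E$, and has unlimited computation. It pays only for *range queries*, each of which returns the exact infimum and supremum of the reward on a connected set of states. Points, boxes, zonotopes and polyhedra are all allowed. Our hard instances have rewards that depend only on the state, so each abstraction call of our algorithms costs one such query.

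## 4 Certification Algorithm

**One-Step Abstraction.** An *outcome* $x$ records one step of the model and determines the next state $s(x)$. We use $x=(a,s')$ in (G1) and $x=(e,s')$ in (G2), and regard functions of the next state as functions of $x$. Let $K(s,o)$ be the law of the outcome, and $\bar r(s,o)$ the expected reward, when the state is $s$ and the agent observes $o$.

A *one-step abstraction* with parameters $\Lambda,D\ge1$ assigns to each concrete state $s$ a reference law $Q$ and a list $U$ of at most $e^D$ options. Option $u$ has a reward $r_u\in[0,1]$ and an outcome law $K_u$. The density $\ell_u=dK_u/dQ$ must satisfy

$$Q(\ell_u-1)^2\le\Lambda/T .$$

We suppress the dependence on $s$. This condition can always be met for some $\Lambda$, by letting $Q$ be the average of the $K_u$.

Say that $o$ and $u$ *match* if $\mathrm{KL}(K(s,o)\|K_u)\le\xi^2/(2T)$. The abstraction is

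- *$\xi$-sound* if every $o\in B(s)$ matches some $u$ with $r_u\le\bar r(s,o)+\xi/2$;
- *$\xi$-precise* if every $u$ matches some $o\in B(s)$ with $\bar r(s,o)\le r_u+\xi/2$.

In (G1), for example, one obtains a sound abstraction by enclosing $\mu_\pi(B(s))$ in a box, gridding the box, and bounding the reward on each cell. Lemma 5 gives abstractions with both properties in (G1) and (G2).

The abstraction defines values

$$V_T=0,\qquad V_t(s)=\min_u\,[r_u+K_uV_{t+1}],\qquad V^\#=\mathbb E\,V_0(s_0).$$

**Nested Rollouts.** Rewrite this recursion as

$$V_t(s)=QV_{t+1}+\min_u\,[r_u+Q((\ell_u-1)V_{t+1})].$$

The first term is linear, so a single sampled continuation estimates it without bias. Only the second term requires branching, and it depends weakly on $V_{t+1}$. Algorithm 2 therefore lowers its depth counter only on the branches that serve the second term.

For $\eta\in(0,1/2]$ and $\delta\in(0,1)$, set

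$$\tau=\frac{\eta}{8T^2},\quad J=\frac{4\Lambda T}{\eta},\quad M=\Bigl\lceil\frac{96J^2D}{\tau^2}\Bigr\rceil,\quad N=\Bigl\lceil\frac{32T^2}{\eta^2}\log\frac2\delta\Bigr\rceil,\quad w_u=\min\{\ell_u-1,J\}.$$

Let $n_0$ be the least integer with $n_0\ge4\Lambda$ and $(4\Lambda/n_0)^{n_0/2}\le\eta/8$. The depth is $n=\min\{T,n_0\}$.

> **Algorithm 1: NCAR**
> 1. Draw $N$ independent initial states from $\mathcal S_0$.
> 2. Call $\mathrm{Rollout}(n,0,s_0)$ on each of them.
> 3. Return the average $\hat R$.

> **Algorithm 2: $\mathrm{Rollout}(i,t,s)$**
> 1. If $i=0$ or $t=T$, return $0$.
> 2. Call the abstraction at $s$ and draw independent outcomes $x_0,\dots,x_M\sim Q$.
> 3. For $j=1,\dots,M$, set $g_j\leftarrow\mathrm{Rollout}(i-1,t+1,s(x_j))$.
> 4. Set $h\leftarrow\min_u\bigl[r_u+\frac1M\sum_{j=1}^Mw_u(x_j)g_j\bigr]$, clipped to $[-2T,2T]$.
> 5. Return $h+\mathrm{Rollout}(i,t+1,s(x_0))$.

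**Checking a Critic.** A learner may supply functions $W_t$ with values in $[0,T]$ and $W_T=0$, claimed to approximate $V_t$. Define their *defect* by

$$\mathrm{def}_t(s)=\bigl(W_t(s)-\min_u[r_u+K_uW_{t+1}]\bigr)_+ .$$

No nesting is needed in this case. We draw $N'$ independent trajectories $(s_t^j)$ from the reference laws and return

$$\hat R_W=\mathbb E\,W_0(s_0)-\max_{j\le N'}\sum_{t<T}\mathrm{def}_t(s^j_t). \tag{4}$$

This takes $N'T$ abstraction calls, together with integrals of the critic.

## 5 Theoretical Analysis

This section states the guarantees, and Appendix B proves them. Write $L=\log(1/\eta)$ and

$$\bar n=\min\Bigl\{T,\ \Lambda+\frac{L}{\log(2+L/\Lambda)}\Bigr\}.$$

**Theorem 1.** *Under Assumptions 1 and 2, the output of Algorithm 1 satisfies the following with probability at least $1-\delta$.*

*(a) If the abstraction is $\xi$-sound, then $R\ge\hat R-T(\eta+\xi+\varepsilon_{\rm mod})$.*

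*(b) If it is $\xi$-precise, then $R\le\hat R+T(\eta+\xi+\varepsilon_{\rm mod})$.*

*The algorithm uses at most $(T\Lambda D/\eta)^{O(\bar n)}\log(2/\delta)$ samples and abstraction calls.*

**Corollary 2.** *Under Assumptions 1 and 2, in (G1) or (G2), there is an abstraction with $\Lambda=\max\{1,(e^{\rho^2}-1)T\}$ for which*
$$|R-\hat R|\le T(2\eta+\varepsilon_{\rm mod})$$
*with probability at least $1-\delta$. With the values (3), this is (2). If $\rho\le1$, then $\Lambda\le\max\{1,2\rho^2T\}$ and the cost is $(Td/\eta)^{O(\bar n)}\log(2/\delta)$.*

Thus $\hat R-T(2\eta+\varepsilon_{\rm mod})$ is sound, and it is tight to within $2T(2\eta+\varepsilon_{\rm mod})$. The bound contains no unknown variance, and confidence costs $\log(1/\delta)$ instead of $1/\delta$. Lipschitz constants affect only the cost, through the one-step quantity $\rho$. At fixed tolerance the cost is polynomial for horizons up to order $1/\rho^2$.

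The next theorem shows that this range of horizons cannot be extended.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $0<\rho\le1$, let $1\le n\le T/2$ be an integer, and put*
$$\gamma=2\Phi\bigl(\tfrac\rho2\sqrt{\lfloor T/(2n)\rfloor}\bigr)-1 .$$
*Suppose that $0<\eta\le\gamma^n/10$ and that $m\ge(T/\eta)^{C_0}$ is a power of two. Consider a black-box checker that estimates $R$ within $\eta T$, with probability at least $2/3$, on all (G1) instances with rewards in $[0,1]$ and $k=1+(n+1)m$. It needs at least $m^{n/3}$ queries in the worst case.*

*If $\rho^2T\ge1$, $\eta\le1/100$ and $\Lambda=(e^{\rho^2}-1)T$, the following values of $n$ are admissible whenever they are positive:*

*(i) $n=\lfloor\Lambda/(64\log(2\Lambda))\rfloor$;*

*(ii) $n=\lfloor\bar n/64\rfloor$, provided $\eta\le e^{-\Lambda}$.*

For such $m$, Corollary 2 gives cost $m^{O(\bar n)}$. Its exponent is therefore optimal up to a constant when $\eta\le e^{-\Lambda}$, and up to a factor $O(\log(2\Lambda))$ otherwise. By (i), no polynomial bound holds once $\rho^2T$ is unbounded.

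**Theorem 4.** *(a) Under Assumptions 1 and 2, in (G1) or (G2) with $\rho>0$, use the abstraction of Lemma 5 and let*
$$N'\ge\log(1/\delta)\,\exp\Bigl(\bigl(\rho\sqrt{T/2}+\sqrt L\bigr)^2\Bigr).$$
*For any critic fixed before sampling, $R\ge\hat R_W-T(\eta+\xi+\varepsilon_{\rm mod})$ with probability at least $1-\delta$. If $\|W_t-V_t\|_\infty\le\zeta$ for all $t$, then also $R\le\hat R_W+T\varepsilon_{\rm mod}+(2T+1)\zeta$.*

*(b) Let $0<\rho\le1$, $0<\eta\le1/8$, $T\ge2$ and $m\ge(\sqrt T+3)^6$. Consider a black-box checker for (G1) instances that receives arbitrary advice. Suppose that on every instance its output is sound with probability at least $2/3$ for all advice, and tight to within $\eta T$ with probability at least $2/3$ for some advice. Then it needs at least $\frac1{40}\exp((1-4\eta)\rho^2T/2)$ queries in the worst case.*

The exponents in (a) and (b) agree asymptotically as $\rho^2T\to\infty$ and then $\eta\to0$. Together, Theorems 3 and 4 separate finding a certificate from checking one. Only the former has a query cost that grows with the dimension.

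## 6 Evaluation

Our evaluation is analytical, and we report no experiments.

**RQ1: Does WCAR satisfy a two-sided bound?** It does not, even with a perfect model and exact set propagation. Take the dynamics $s'=s+a+\mathcal N(0,1)$ and the policy $\pi(s)=s$ from the running example of [1]. Let $B(s)=[s-\epsilon,s+\epsilon]$ and $r(s)=\min\{1,30\,\mathrm{dist}(s,\mathbb Z)\}$.

For fixed noise, the states reachable at time $t$ form an interval of length $2\epsilon(2^t-1)$. Once this length is at least one, the interval contains a zero of $r$. Hence
$$\hat R^\#\le\lceil\log_2(1+1/(2\epsilon))\rceil .$$

On the other hand, a unit-variance Gaussian reduced modulo one has density at most $1+(2\pi)^{-1/2}<1.4$. Under any adversary, each step after the first thus earns reward $1$ with probability at least $1-1.4/15>0.9$. So $R\ge0.9(T-1)$.

This is a (G2) instance with $\rho=\epsilon$. For $\epsilon=T^{-1/2}$, WCAR certifies $O(\log T)$, while NCAR certifies $R-0.01T$ with polynomially many queries.

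**RQ2: Is policy smoothing tight on each instance?** No. Suppose a fair coin in the initial state decides whether the return is $0$ or $T$. Then $R=T/2$. The smoothing bound of [3], for a total budget of $\rho\sqrt T$ noise units, is $T\Phi(-\rho\sqrt T)$. This is below $0.023T$ at $\rho^2T=4$, where NCAR has polynomial cost.

**RQ3: Can the model term be reduced?** Only by a constant factor, for any two-sided estimate that sees just the model. Let $T\ge2$.

Take the model $s'=s+\mathcal N(0,1)$ with $s_0=0$ and reward $\mathbf 1\{s\ge0\}$. True drifts $0$ and $-\varepsilon_{\rm KL}$ both satisfy Assumption 2. Their values differ by
$$\sum_{t=1}^{T-1}\bigl(\Phi(\varepsilon_{\rm KL}\sqrt t)-\tfrac12\bigr)=\Omega\bigl(T\min\{1,\varepsilon_{\rm KL}\sqrt T\}\bigr).$$

Next take a model whose episodes earn $1$ at every step. On a set of initial states of probability $p$, the true environment may instead move to an absorbing state with no reward. This changes the value by $p(T-1)$.

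**RQ4: Can $p$ be bounded without quantifying over attacks?** In (G1) it can. Let $\bar\delta$ be the expected fraction of steps in $\mathrm{Bad}$ in an *unattacked* true episode. The density of an attacked episode with respect to an unattacked one is a product of $T$ policy likelihood ratios, so its second moment is at most $e^{\rho^2T}$. By Cauchy–Schwarz, we may take $p=(e^{\rho^2T}T\bar\delta)^{1/2}$.

## 7 Related Work

**Adversarial RL.** Zhang et al. [2] introduced state-adversarial MDPs and observed that the optimal attack solves an MDP. Liang et al. [9] train a worst-attack critic with a Bellman operator built from one-step convex relaxations. Our values $V_t$ follow that idea. We add a finite-sample way to compute or validate them.

**Certifiable Robustness in RL.** CAROL [1] is the closest work, and [8] surveys the area. Smoothing certificates appear in [3, 4, 5, 6]. The bound of [3] is the best possible given only the law of the unattacked return, which is weaker than tightness for the system at hand. CROP [4] also has a tree search, for discrete actions and deterministic environments.

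Reward martingales [7] treat random perturbations and are checked on a grid. Theorem 4(a) combines this type of certificate with scenario sampling [20] and a Rényi change of measure [19]. We know of no earlier certificate for observation attacks that is tight on every instance, for arbitrary continuous dynamics, with polynomial query cost when $\rho^2T$ is bounded.

**Nested Simulation.** At depth $T$, Algorithm 2 is an importance-weighted form of sparse sampling [11], whose cost has exponent $T$ however weak the adversary is. Our truncation is a Picard iteration. The weighted norm in Lemma 9 is borrowed from the theory of backward stochastic differential equations [12, 13].

Multilevel Picard methods apply related recursions to semilinear PDEs [14] and Bellman equations [15]. They can fail for drift control [16], and a recent variant achieves polynomial cost for gradient-dependent semilinear heat equations [17]. Our setting allows arbitrary learned dynamics, including dynamics that store past noise, and Theorem 3 exploits this freedom. Its proof uses bounded indistinguishability and its composition, ideas that come from secret sharing [18].

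## 8 Discussion

We have strengthened CAROL's soundness theorem to a two-sided guarantee and identified $\rho^2T$ as the quantity that controls its cost.

The guarantee concerns a new and more expensive checker, and it requires bounded rewards. Our cost bounds count queries. The minimization in Algorithm 2 can take time proportional to $e^D$, and the polynomial $M$ is large, so the critic-based checker is the more plausible one to implement. For fixed $\rho$ the cost is still exponential in $T$, as it must be in the black-box model. The lower bounds concern (G1), and they do not restrict checkers that inspect the weights of a reward network. At constant accuracy, a factor $\log\Lambda$ remains between the exponents of Corollary 2 and Theorem 3.

## A Symbols

| Meaning | Symbol |
|---|---|
| Worst-case value in the environment, the model and the abstraction | $R,\ R_E,\ V^\#$ |
| Attack-to-noise ratio | $\rho$ |
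| Reference law, option law, density, truncated weight | $Q,\ K_u,\ \ell_u,\ w_u$ |
| Total $\chi^2$ budget, logarithm of the list size | $\Lambda,\ D$ |
| Sampling tolerance, abstraction error, model error | $\eta,\ \xi,\ \varepsilon_{\rm mod}$ |
| Depth, branching, repetitions | $n,\ M,\ N$ |

## B Proofs

Assumptions 1 and 2 are in force throughout.

### B.1 From the environment to the abstraction

**Lemma 5.** *In (G1) and (G2), for each $\xi\in(0,1)$ there is a $\xi$-sound, $0$-precise abstraction with $D=1+d\log(1+4\rho\sqrt T/\xi)$ and*
$$Q\ell_u^\lambda\le e^{\lambda(\lambda-1)\rho^2/2}\qquad(\lambda\ge1). \tag{5}$$
*In particular, one may take $\Lambda=\max\{1,(e^{\rho^2}-1)T\}$.*

*Proof.* Fix $s$ and let $Q=K(s,s)$. Put $z(o)=\Sigma_\pi^{-1/2}(\mu_\pi(o)-\mu_\pi(s))$ in (G1), and $z(o)=L_EL_\pi(o-s)/\sigma$ in (G2). Then $z(s)=0$, and $z$ maps $B(s)$ into the ball of radius $\rho$ in $\mathbb R^d$.

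The likelihood ratio of $K(s,o)$ to $K(s,o')$ is that of two standard Gaussians whose means are at most $\|z(o)-z(o')\|$ apart. In (G2) this holds conditionally on $e$. Hence their KL divergence is at most $\|z(o)-z(o')\|^2/2$, and every $K(s,o)$ satisfies (5).

Partition the ball into at most $(1+4\rho\sqrt T/\xi)^d$ cells of diameter at most $\xi/\sqrt T$. For each cell that meets $z(B(s))$, choose an observation $o$ mapped into it whose expected reward is within $\xi/2$ of the infimum for that cell. The options $(\bar r(s,o),K(s,o))$ form the required abstraction. ∎

**Lemma 6.** *We have $|R-R_E|\le T\varepsilon_{\rm mod}$. A $\xi$-sound abstraction has $V^\#\le R_E+\xi T$, and a $\xi$-precise one has $R_E\le V^\#+\xi T$.*

*Proof.* Fix an adversary. Let $\tilde P$ equal $E$ on $\mathrm{Bad}$ and $P$ elsewhere. Episodes under $P$ and $\tilde P$ can be coupled to agree until they meet $\mathrm{Bad}$, so their total variation distance is at most $p$.

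By the chain rule, the episode laws under $\tilde P$ and $E$ have KL divergence at most $T\varepsilon_{\rm KL}^2/2$. By Pinsker's inequality, their distance is at most $\varepsilon_{\rm KL}\sqrt T/2$. Returns lie in $[0,T]$, so taking infima proves the first claim.

For the second claim, given $\nu$, play at $(t,s)$ the option that soundness provides for $\nu_t(s)$. The two laws of the outcome sequence have divergence at most $\xi^2/2$, hence distance at most $\xi/2$. The expectation of $\sum_t\bar r(s_t,\nu_t(s_t))$ therefore changes by at most $\xi T/2$. Replacing $\bar r$ by $r_u$ adds at most $\xi T/2$.

The third claim follows in the same way. Start from the options that attain the minima defining $V_t$, and use the observations that precision provides. ∎

### B.2 Proof of Theorem 1 and Corollary 2

Put $\kappa=\Lambda/T$, so that $J=\kappa/(2\tau)\ge1$. For random variables, $\|\cdot\|_2$ denotes the $L^2$ norm.

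**Lemma 7.** *Fix a state. Let $(x_j,g_j)_{j\le M}$ be independent copies of $(x,g)$, with $x\sim Q$ and $g$ bounded. Put $\bar g(x)=\mathbb E[g\mid x]$ and $S_u=\frac1M\sum_jw_u(x_j)g_j$. Then*

*(a) $\bigl\|\max_u|S_u|\bigr\|_2\le\sqrt{\kappa\,\mathrm{Var}(\bar g)}+\tau\|g\|_2$;*

*(b) $\mathbb E\max_u|S_u-(K_u-Q)\bar g|\le\tau\|g\|_\infty$.*

*Proof.* We have $|w_u|\le J$ and $Qw_u^2\le\kappa$. The inequality $(y-J)_+\le y^2/(4J)$ gives
$$Q|\ell_u-1-w_u|\le\tau/2,\qquad\text{and hence}\qquad|Qw_u|\le\tau/2. \tag{6}$$

Let $\varsigma_j$ be independent uniform signs, and condition on the data. Put $v=J^2\sum_jg_j^2$. Hoeffding's inequality and a union bound give
$$\mathbb E_\varsigma\max_u\Bigl(\sum_j\varsigma_jw_u(x_j)g_j\Bigr)^2\le\int_0^\infty\min\{1,2e^{D-y/(2v)}\}\,dy=2v(D+1+\log2)\le6vD .$$
By symmetrization,
$$\bigl\|\max_u|S_u-\mathbb ES_u|\bigr\|_2\le\sqrt{24J^2D/M}\,\|g\|_2\le\tfrac\tau2\|g\|_2. \tag{7}$$

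Since $\mathbb ES_u=\mathrm{Cov}(w_u,\bar g)+(Qw_u)\,\mathbb Eg$, part (a) follows from (6), (7) and Cauchy–Schwarz. Since $(K_u-Q)\bar g=Q((\ell_u-1)\bar g)$, part (b) follows from (6) and (7). ∎

We now place all depths on one probability space. Consider a tree of height $T$ in which each internal node $v$ has children $v0,\dots,vM$. The root has a state drawn from $\mathcal S_0$. Given the state $s_v$, the children receive independent outcomes $x_{vj}\sim Q$ and states $s(x_{vj})$.

Let $h_v(g_1,\dots,g_M)$ be the function in line 4 of Algorithm 2. Set $G^0_v=0$ everywhere and $G_v^i=0$ at the leaves. At internal nodes, for $i\ge1$, set
$$G^i_v=h_v(G^{i-1}_{v1},\dots,G^{i-1}_{vM})+G^i_{v0}.$$
For $v$ at time $t$, the conditional law of $G^i_v$ given $s_v$ is that of $\mathrm{Rollout}(i,t,s_v)$. Clipping ensures $|G^i_v|\le2T^2$.

By backward induction, $G_v^i$ does not depend on $i$ once $i\ge T-t$. Call this common value $G_v$. It satisfies the same recursion without superscripts. All nodes at a given time have subtrees with the same law, so inside expectations we index them by time.

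**Lemma 8.** $|\mathbb EG_{\rm root}-V^\#|\le\eta T/4$.

*Proof.* Let $\bar G_t(s)=\mathbb E[G_v\mid s_v=s]$. We show $\|\bar G_t-V_t\|_\infty\le\eta(T-t)/4$ by backward induction. The case $t=T$ is trivial.

Put $h^*=\min_u[r_u+(K_u-Q)\bar G_{t+1}]$. By induction, the oscillation of $\bar G_{t+1}$ is at most $T-1+T/2$, so $|h^*|\le2T$. Clipping thus cannot increase the distance to $h^*$. Lemma 7(b) gives
$$\bigl|\bar G_t(s)-h^*-Q\bar G_{t+1}\bigr|\le2T^2\tau=\eta/4 .$$
Finally, $h^*+Q\bar G_{t+1}=\min_u[r_u+K_u\bar G_{t+1}]$, which is within $\|\bar G_{t+1}-V_{t+1}\|_\infty$ of $V_t(s)$. ∎

**Lemma 9.** *If $4\Lambda\le n\le T$, then $|\mathbb EG^n_{\rm root}-\mathbb EG_{\rm root}|\le2T(4\Lambda/n)^{n/2}$.*

*Proof.* Let $\Delta^i_v=G_v-G^i_v$ and $e^i_v=\Delta^i_v-\Delta^i_{v0}$. Put $\lambda=n/T$, and define a weighted norm by
$$\|f\|_*^2=\sum_{t<T}(1+\lambda)^{t+1}\,\mathbb Ef_t^2 .$$
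We show that $\|e^i\|_*$ decreases geometrically in $i$.

Fix $i$, let $\bar\Delta_t(s)=\mathbb E[\Delta^i_v\mid s_v=s]$, and set
$$X_t=\mathbb E\,\bar\Delta_t(s_t)^2,\qquad Y_t=\mathbb E\,\mathrm{Var}\bigl(\bar\Delta_{t+1}(s_{t+1})\mid s_t\bigr),\qquad Z_t=\mathbb E(\Delta^i_{t+1})^2 .$$
We have $\bar\Delta_t=Q\bar\Delta_{t+1}+\mathbb E[e^i_t\mid s_t]$ and $\mathbb E(Q\bar\Delta_{t+1})^2=X_{t+1}-Y_t$. Young's inequality yields
$$X_t\le(1+\lambda)(X_{t+1}-Y_t)+\frac{1+\lambda}{\lambda}\,\mathbb E(e^i_t)^2 .$$
Multiply by $(1+\lambda)^t$ and sum over $t$. As $X_T=0$, we obtain
$$X_0+\sum_{t<T}(1+\lambda)^{t+1}Y_t\le\|e^i\|_*^2/\lambda. \tag{8}$$

Next, $\Delta_v^i$ is the sum of $e^i$ along the path $v,v0,v00,\dots$. Therefore $Z_t\le T\sum_{t<j<T}\mathbb E(e^i_j)^2$, and
$$\sum_{t<T}(1+\lambda)^{t+1}Z_t\le T^2\|e^i\|_*^2. \tag{9}$$

Let $F^i_v=\max_u\bigl|\frac1M\sum_{j=1}^Mw_u(x_{vj})\Delta^i_{vj}\bigr|$. Given $s_v$, the pairs $(x_{vj},\Delta^i_{vj})$ are independent and identically distributed. Lemma 7(a) and Minkowski's inequality give $\|F^i_t\|_2\le\sqrt{\kappa Y_t}+\tau\sqrt{Z_t}$. With (8) and (9), this implies
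$$\|F^i\|_*\le c_*\|e^i\|_*,\qquad c_*=\sqrt{\Lambda/n}+\tau T\le\tfrac98\sqrt{\Lambda/n}\le\tfrac9{16}.$$
Here we used $\tau T\le1/(8T)$ and $\sqrt{\Lambda/n}\ge1/T$.

The quantity $e_v^{i+1}$ is the difference between the values of $h_v$ at $(G_{vj})_j$ and at $(G^i_{vj})_j$. Hence $|e^{i+1}_v|\le F^i_v$, and $\|e^{i+1}\|_*\le c_*\|e^i\|_*$.

Also $\Delta^0=G$, so $|e^0_v|=|h_v(G_{v1},\dots,G_{vM})|\le1+F^0_v$. Since $\|1\|_*^2\le T\exp(n)$ and $\|e^0\|_*$ is finite,
$$\|e^0\|_*\le\frac{\sqrt{T\exp(n)}}{1-c_*} .$$

Applying (8) with $i=n$ now gives
$$|\mathbb E\Delta^n_{\rm root}|\le\sqrt{X_0}\le\frac{T\exp(n/2)\,c_*^n}{\sqrt n\,(1-c_*)} .$$
The lemma follows because $\exp(1)\,c_*^2\le4\Lambda/n$ and $\sqrt n(1-c_*)\ge7/8$. ∎

*Proof of Theorem 1.* The truncation error is zero if $n=T$. Otherwise it is at most $\eta T/4$, by Lemma 9 and the choice of $n_0$. Hoeffding's inequality gives
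$$\Pr\bigl(|\hat R-\mathbb EG^n_{\rm root}|>\eta T/2\bigr)\le2\exp\bigl(-N\eta^2/(32T^2)\bigr)\le\delta .$$
With Lemma 8, we get $|\hat R-V^\#|\le\eta T$ with probability at least $1-\delta$. Lemma 6 then gives (a) and (b).

A rollout calls the abstraction only at nodes whose address has length less than $T$ and $i<n$ nonzero letters. For each $i$ there are at most $T^{i+1}M^i$ such nodes, and each draws $M+1$ outcomes. The total number of outcomes is at most $N(T(M+1))^n$.

It remains to bound $n$. Put $y=L/\Lambda$, and let $n'\ge C'(\Lambda+L/\log(2+y))$ for a large absolute constant $C'$. Then $\log(n'/(4\Lambda))\ge\frac12\log(2+y)$, and so
$$\tfrac{n'}2\log\frac{n'}{4\Lambda}\ge\tfrac{C'}4(\Lambda\log2+L)\ge L+\log8 .$$
Thus $n_0\le\lceil n'\rceil$, and $n=O(\bar n)$. ∎

Corollary 2 follows from Lemma 5 with $\xi=\eta$, since $e^{\rho^2}-1\le2\rho^2$ for $\rho\le1$.

### B.3 A family of hard instances

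Both lower bounds use the following construction. Fix positive integers $n,b$ with $nb<T$, and put $\beta=\rho\sqrt b$. Fix a closed convex set $\mathcal U\ni0$ inside the ball of radius $\rho$ in $\mathbb R^m$.

**Dynamics.** The state consists of a clock and vectors $y,x_1,\dots,x_n\in\mathbb R^m$, all initially zero. The vector $y$ never changes, and the adversary may perturb it by at most $\rho$. The policy projects the observed $y$ onto $\mathcal U$ and adds $\mathcal N(0,I)$ noise. Thus (G1) holds, and the adversary can choose any action mean in $\mathcal U$.

The first $nb$ steps form $n$ stages of $b$ steps each. During stage $i$, the environment adds $a/\sqrt b$ to $x_i$. At the end of the stage, $x_i$ is the sum of a standard Gaussian vector and a drift in $\sqrt b\,\mathcal U$. The drift may depend on the noise.

**Labels.** Cut a ball of radius $r_0$ about the origin into finitely many *inner cells* by a fine grid, and choose a point $x_c$ in each cell $c$. The complement of the ball is one further cell, with $x_c=0$. Sequences of cells form a tree of height $n$, and each leaf carries a label in $\{0,1\}$.

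The *value* of a node is the infimum, over adversaries, of the expected label reached from it. Equivalently, it is the infimum of the expected value of the child reached in the next stage.

**Reward.** Let $0<\omega<1$. The *core* of a leaf consists of the states with clock at least $nb$ in which each $x_i$ lies in the leaf's $i$-th cell, at distance at least $\omega$ from all cell boundaries. Distinct cores are at least $2\omega$ apart.

The reward is a piecewise linear function of the distance to the nearest core. At distances $0,\omega/4,\omega/2,3\omega/4$ it equals the core's label, $0$, $1$ and $0$ respectively, and it vanishes beyond. It has two properties.

1. *A range query reveals at most one label, and the queried set determines which.* A label affects the reward only at distance less than $\omega/4$ from its core. A connected set that meets two such zones contains points at distances $\omega/4$ and $\omega/2$ from one core. Its range is then $[0,1]$, whatever the labels are.

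2. *We have $R=(T-nb)\,v_{\rm root}+o(1)$ as $\omega\to0$, uniformly in the labels, where $v_{\rm root}$ is the value of the root.* Under any adversary, the final $x_i$ has density at most $(b/2\pi)^{m/2}$. The cell boundaries form a compact null set. So the episode reaches a core with probability tending uniformly to one.

### B.4 Proof of Theorem 3

Take $b=\lfloor T/(2n)\rfloor$, $\alpha=\eta/(5T^2)$ and $r_0=\beta+\sqrt{m/\alpha}$. Then $\gamma=\Phi(\beta/2)-\Phi(-\beta/2)$. By Markov's inequality, a stage ends in the outer cell with probability at most $\alpha$.

**Two laws on directions.** Let $H=\lfloor\alpha^2m/(8\log m)\rfloor$. Evaluate a uniformly random polynomial of degree less than $H$ at every point of $\mathbb F_m$, and keep one bit of each value. This gives $H$-wise independent uniform signs. After scaling, we obtain a law $\mu_0$ on $\{\pm m^{-1/2}\}^m$ whose support $\mathcal C$ has size at most $m^H\le e^{\alpha^2m/8}$.

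Let $\varsigma$ be a uniform sign vector, and let $\odot$ denote the coordinatewise product. By Hoeffding's inequality, the probability that $|\langle\varsigma\odot\theta,\theta'\rangle|>\alpha$ for some $\theta,\theta'\in\mathcal C$ is at most $2e^{-\alpha^2m/4}$. This is less than one when $C_0$ is large.

Fix a $\varsigma$ for which no such pair exists, and let $\mu_1$ be the law of $\varsigma\odot\theta$ for $\theta\sim\mu_0$. Every polynomial of degree at most $H$ has the same mean under $\mu_0$ and $\mu_1$. Set $\mathcal U=\rho\,\mathrm{conv}(\mathcal C\cup\{0\})$.

**A soft threshold.** Let $\varphi$ equal $1$ on $(-\infty,\beta/2]$ and $0$ on $[\beta/2+\alpha,\infty)$, and be linear in between. Jackson's theorem [22] states that an $A$-Lipschitz function on $[-r_0,r_0]$ is uniformly within $O(Ar_0/j)$ of a polynomial of degree $j$.

Apply it to $\alpha/2+(1-\alpha)\varphi$ with error $\alpha/2$. We get a polynomial $\psi$ of degree $O(r_0/\alpha^2)$ with $0\le\psi\le1$ and $|\psi-\varphi|\le\alpha$ on $[-r_0,r_0]$. Since $H/\deg\psi=\Omega(\alpha^{9/2}\sqrt m/\log m)$, a large $C_0$ ensures
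$$q:=\lfloor H/\deg\psi\rfloor\ge m^{1/3}.$$

**Random labels.** Give the root a uniformly random type in $\{0,1\}$. A node of type $j$ draws a fresh $\theta\sim\mu_j$. Independently for each cell $c$, it gives child $c$ type $1$ with probability $\psi(\langle\theta,x_c\rangle)$, and type $0$ otherwise. The label of a leaf is its type.

**Few labels reveal nothing.** We claim that, for a node of height $i$, the joint law of any set of fewer than $(q+1)^i$ labels below it does not depend on its type. For $i=0$ the set is empty.

For $i>0$, call a child *heavy* if at least $(q+1)^{i-1}$ of the chosen leaves lie below it. There are at most $q$ heavy children. The subtrees are independent given the children's types. By induction, the chosen labels below any other child have a law that does not depend on that child's type.

The probability of any pattern of types on the heavy children is the mean of a polynomial in $\theta$ of degree at most $q\deg\psi\le H$. It is therefore the same under $\mu_0$ and $\mu_1$. This proves the claim.

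Once a checker's coins are fixed, each possible sequence of revealed labels is an event about a fixed set of leaves. Hence a checker making fewer than $m^{n/3}$ queries has output independent of the root's type.

**The types have different values.** Let $\bar v^i_j$ be the mean value of a node of height $i$ and type $j$. Put $\Gamma_i=\bar v^i_1-\bar v^i_0$, so that $\Gamma_0=1$. Suppose $\Gamma_{i-1}\ge0$, and consider a node of height $i$.

Given its type and $\theta$, the values $v_c\in[0,1]$ of its children are independent, with means $\bar v_0^{i-1}+\Gamma_{i-1}\psi(\langle\theta,x_c\rangle)$. Define
$$Y=\sup_{z\in\mathbb R^m}\Bigl|\sum_{c\text{ inner}}\mathcal N(z,I/b)(c)\,\bigl(v_c-\mathbb E[v_c\mid\theta]\bigr)\Bigr| .$$

The restrictions of these Gaussian densities to the ball are totally bounded in $L^1$, because they depend continuously on $z$ and vanish as $\|z\|\to\infty$. Fix a finite $\alpha$-net of them, which does not depend on the grid. At each net point, the sum has mean zero and variance at most the largest mass of an inner cell. So a sufficiently fine grid ensures $\mathbb E[Y\mid\theta]\le2\alpha$ at every node. We also require inner cells to have diameter at most $\alpha^2$.

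Under any adversary, the endpoint $x$ of the stage is a mixture of laws $\mathcal N(z,I/b)$, as one sees by conditioning on everything before the last noise draw. The expected value of the child reached is therefore within $Y+3\alpha$ of
$$\bar v_0^{i-1}+\Gamma_{i-1}\,\mathbb E_x\,\varphi(\langle\theta,x\rangle).$$
The three terms $\alpha$ account for the outer cell, the difference $\psi-\varphi$, and the cell diameter.

At a node of type $1$, every admissible drift has inner product at most $\alpha\beta$ with $\theta$. Hence $\mathbb E_x\varphi\ge\Phi(\beta/2)-\alpha\beta$. At a node of type $0$, the adversary can play $\rho\theta$ throughout the stage, which gives $\mathbb E_x\varphi\le\Phi(-\beta/2)+\alpha$. The value $v$ of the node thus satisfies
$$\begin{aligned}
\text{type }1:&\quad v\ge\bar v_0^{i-1}+\Gamma_{i-1}\Phi(\beta/2)-Y-(3+\beta)\alpha,\\
\text{type }0:&\quad v\le\bar v_0^{i-1}+\Gamma_{i-1}\Phi(-\beta/2)+Y+4\alpha .
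\end{aligned} \tag{10}$$

Taking means gives $\Gamma_i\ge\gamma\Gamma_{i-1}-(11+\beta)\alpha$. Since $n\le T/2$ and $\beta\le T$, we have
$$n(47+\beta)\alpha\le4.8\,\eta<\gamma^n/2 .$$
By induction, $\Gamma_i\ge\gamma^i-i(11+\beta)\alpha>0$ for all $i\le n$.

At the root, $Y\le20\alpha$ with probability at least $0.9$. On this event, (10) places the two types on opposite sides of a deterministic interval of length at least
$$\gamma\Gamma_{n-1}-(47+\beta)\alpha\ge\gamma^n/2 .$$
The corresponding gap in $R$ is at least $T\gamma^n/4-o(1)$, which exceeds $2\eta T$ for small $\omega$.

An accurate checker therefore identifies the root's type with probability at least $0.9\cdot\frac23>\frac12$. This is impossible with fewer than $m^{n/3}$ queries.

**Admissible depths.** Under the additional hypotheses, $1\le\Lambda\le2\rho^2T$. Both choices of $n$ are at most $T/2$. As $b\ge T/(4n)$, we have $\beta^2\ge\Lambda/(8n)$.

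In case (i),
$$1-\gamma=2\Phi(-\beta/2)\le e^{-\beta^2/8}\le\frac1{2\Lambda}\le\frac1{2n},$$
so $\gamma^n\ge1/2\ge10\eta$.

In case (ii), put $y=L/\Lambda\ge1$. Then $\bar n\le3L/\log(2+y)$ and $8n/\Lambda\le y$. Concavity of $\Phi$ on $[0,\infty)$ gives $\gamma\ge0.38\min\{1,\beta\}\ge e^{-1}y^{-1/2}$. Hence
$$n\log(1/\gamma)\le\tfrac32\,n\log(2+y)\le L/2,$$
and $\gamma^n\ge\sqrt\eta\ge10\eta$. ∎

### B.5 Proof of Theorem 4

**(a)** Let $\mathbb Q$ be the law of a reference trajectory, and let $\mathbb P$ be the law under the options that attain $V^\#$. Put
$$Z=\sum_{t<T}\mathrm{def}_t(s_t),\qquad A=\rho\sqrt{T/2},\qquad q_0=e^{-(A+\sqrt L)^2}.$$

Let $z_0=\inf\{z:\mathbb Q(Z>z)\le q_0\}$. Then $z_0\ge0$, $\mathbb Q(Z>z_0)\le q_0$ and $\mathbb Q(Z<z_0)\le1-q_0$. The maximum in (4) is thus at least $z_0$, except with probability at most $(1-q_0)^{N'}\le\delta$.

Iterating (5) gives $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^\lambda\le e^{\lambda(\lambda-1)A^2}$. Hölder's inequality with $\lambda=1+\sqrt L/A$ yields
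$$\mathbb P(Z>z_0)\le e^{(\lambda-1)A^2}q_0^{1-1/\lambda}=e^{-L}=\eta .$$

By the definition of the defect, the process
$$W_t(s_t)+\sum_{j<t}\bigl(r_{u_j}+\mathrm{def}_j(s_j)\bigr)$$
is a bounded submartingale under $\mathbb P$. Stop it at the first $t<T$ with $\sum_{j\le t}\mathrm{def}_j(s_j)>z_0$, or at $T$ if there is none.

The defects strictly before the stopping time sum to at most $z_0$. Rewards are nonnegative. The critic term at the stopping time is at most $T\,\mathbf 1\{Z>z_0\}$. Optional stopping therefore gives
$$\mathbb EW_0(s_0)\le V^\#+z_0+\eta T .$$
So $\hat R_W\le V^\#+\eta T$ with probability at least $1-\delta$, and Lemma 6 proves soundness.

If $\|W_t-V_t\|_\infty\le\zeta$ for all $t$, every defect is at most $2\zeta$. Then $\hat R_W\ge V^\#-(2T+1)\zeta$. The abstraction is $0$-precise, so Lemma 6 gives the second claim.

**(b)** Use the family of Section B.3 with $n=1$, $b=\lfloor(1-4\eta)T\rfloor$ and $r_0=\sqrt m+\beta+3$. Let $\mathcal U$ be the whole ball of radius $\rho$. Let inner cells have diameter at most $\min\{\beta,1/\beta\}$, and put $\beta'=\beta-\min\{\beta,1/\beta\}$. Then $\beta'\ge0$ and $\beta'^2\ge\beta^2-2$.

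In the base instance all labels are $1$, and the worst-case reward is $R_0=T-b+o(1)$. For $\theta\in\{\pm m^{-1/2}\}^m$, instance $\theta$ changes the label to $0$ on the inner cells with $\langle\theta,x_c\rangle\ge\beta'$.

An adversary that plays $\rho\theta$ reaches $\langle\theta,x\rangle\ge\beta$ with probability $1/2$. By Gaussian concentration, it ends outside the ball with probability at most $e^{-9/2}<0.02$. Since $T-b\ge4\eta T$, for small $\omega$ we get
$$R_\theta\le R_0-0.48\cdot4\eta T+o(1)<R_0-\eta T .$$

Run the checker with the advice that makes it tight on the base instance. Its output is at least $R_0-\eta T$ with probability at least $2/3$ there. By soundness, this happens with probability at most $1/3$ on each instance $\theta$. So for every $\theta$, the run on the base instance reads a label changed by $\theta$ with probability at least $1/3$.

Now draw $\theta$ uniformly. The bound on $m$ gives $m/r_0^2\ge1-2/(\beta+3)^2$. By Hoeffding's inequality, any fixed label is changed with probability at most
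$$\exp\bigl(-\beta'^2m/(2r_0^2)\bigr)\le e^{2-\beta^2/2}.$$
A union bound shows that the number of queries is at least $\frac13e^{\beta^2/2-2}$. Since $\beta^2\ge(1-4\eta)\rho^2T-1$ and $3e^{5/2}<40$, the claim follows. ∎
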